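# How Flat Can the Spectrum of a Dynamic Regression Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic linear regression, the coefficient vector performs a random walk in $\mathbb R^n$ and is seen through one noisy inner product per step. The drift can be told apart from the observation noise only to the extent that the singular values of the system operator differ from each other. Accordingly, the known finite sample guarantees depend on a spectral gap that has to be checked on the data. We ask how flat this spectrum can be made by a choice of the observation vectors, and find the answer with its constant. For $T\gg n$ observations, the smallest possible fraction of singular values outside a window of relative half-width $\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/\log n$, and unit vectors attain it. It follows that the gap never needs to be assumed: its worst-case value is $(1+o(1))\log\log n/\log n$. We also show that not knowing one variance inflates the Cramér–Rao bound for the other by a worst-case factor of $(2+o(1))\log n/\log\log n$, and we find the worst-case minimax risk for the drift variance, again with its constant. The bounds rest on a finite sample determinant inequality that holds for all observation vectors and extends to time-varying contractive dynamics.

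## 1 Introduction

A dynamic linear regression (West and Harrison, 1997) relates scalar observations $Y_1,\dots,Y_T$ to known vectors $u_1,\dots,u_T\in\mathbb R^n$ through a coefficient vector that drifts:

$$X_t=X_{t-1}+h_t,\qquad Y_t=\langle X_t,u_t\rangle+z_t,\qquad X_0=0. \tag{1}$$

The variables $z_t$ and the coordinates of the $h_t$ are independent and centered, with variances $\eta^2$ and $\sigma^2$ respectively. These variances determine the gain of the Kalman filter, and usually have to be learned.

The covariance of $Y=(Y_1,\dots,Y_T)$ is $\sigma^2K+\eta^2I$, where

$$K_{st}=\min(s,t)\,\langle u_s,u_t\rangle . \tag{2}$$

If $K$ has a flat spectrum, the drift looks like white noise and the two variances cannot be separated. For $T\le n$ this can happen exactly, since $u_t=e_t/\sqrt t$ gives $K=I$.

Kozdoba, Moroshko, Mannor and Crammer (2022) introduced the Spectrum Thresholding Variance Estimator (STVE), and bounded its error in terms of a gap that measures how far the spectrum is from flat. They observed that the gap is large in their experiments. This suggests an extremal question. *Once $T$ exceeds $n$, how flat can the spectrum be? In other words, how well can a random walk be made to imitate white noise?*

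In this paper we answer this question. The imitation is never perfect, whatever the directions and norms of the $u_t$. It does improve without limit as $n$ grows, even when all $|u_t|=1$, but only at the rate $\log\log n/\log n$. The reason is that concentrating most of the spectrum in a narrow window forces a definite number of singular values far above that window. We prove an explicit inequality to this effect, and construct observation vectors for which it is asymptotically an equality.

Section 2 reviews related work, and Section 3 fixes the notation. Section 4 states the main results, and Section 5 states the spectral estimates behind them. All proofs are given in the Supplementary Material.

## 2 Literature

The relevant work falls into three groups.

(i) *Learning the noise variances.* Correlation methods go back to Mehra (1970) and Bélanger (1974); see also Duník et al. (2018). Identifiability in this literature is treated through rank conditions (for instance, Kong et al., 2022), which do not say how close to singular the problem can be. Jadbabaie et al. (2021) give finite sample guarantees for time-varying regression with strictly stable dynamics and i.i.d. Gaussian $u_t$.

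The closest work is Kozdoba et al. (2022), from which we take the operator formulation and the gap. The only general lower bound on the gap that we know of is their Proposition 10, which gives

$$c\,\frac{\min_t|\sum_i u_{ti}|}{n\max_t|u_t|}. \tag{3}$$

This quantity is at most $c/\sqrt n$, and it vanishes if the coordinates of a single $u_t$ sum to zero.

(ii) *Variance components.* The estimator that attains our minimax bound is the quadratic unbiased estimator of Rao (1971). What is new here is its worst-case variance. For one-dimensional Gaussian time series in noise, Sabel and Schmidt-Hieber (2014) give closed-form asymptotics for the Fisher information of a scale parameter.

(iii) *Eigenvalue clustering.* Craig and Simon (1983) used the formula of Thouless (1972), and the non-negativity of the Lyapunov exponent, to show that the integrated density of states of an ergodic Schrödinger operator is log-Hölder continuous. Gan and Krüger (2009) showed that this modulus is optimal. We borrow from Craig and Simon the idea that a lower bound on a determinant prevents clustering. We obtain such a bound by viewing $K$ as a finite rank perturbation of a triangular operator, which is also a classical device (Gohberg and Krein, 1969). These results do not answer our question, which concerns finite $T$, unbounded and non-stationary coefficients, and the exact dependence on $n$.

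## 3 Notation

A *design* is a sequence $u=(u_t)_{t\le T}$ of non-zero vectors in $\mathbb R^n$. It is a *unit design* if all $|u_t|=1$. We set $|u_{min}|=\min_t|u_t|$. A centered variable $\xi$ is $\kappa$ sub-Gaussian if $\mathbb P(|\xi|>t)\le2e^{-t^2/\kappa^2}$ for all $t>0$.

The operator and Hilbert–Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. We refer to Bhatia (1997) for the min-max principle, interlacing and Weyl's inequalities. Put

$$\ell_n=\frac{\log\log n}{\log n}\quad(n\ge16),\qquad \ell_n=\ell_{16}\quad(n<16).$$

In asymptotic statements $n\to\infty$, and all other quantities may depend on $n$ unless they are said to be fixed. The letter $c$ denotes positive absolute constants.

## 4 Overview of the approach

Let $S$ be the partial sum operator on $(\mathbb R^n)^T$, and let $(O_ux)_t=\langle u_t,x_t\rangle$. Then (1) reads $Y=Ah+z$, where

$$A=O_uS,\qquad (Ah)_t=\langle u_t,h_1+\dots+h_t\rangle$$

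is the *system operator*, and $K=AA^*$. Let $\gamma_1\ge\dots\ge\gamma_T$ be the singular values of $A$, and put $\lambda_i=\gamma_i^2$. The coordinates $y_i$ of $Y$ in an orthonormal eigenbasis of $K$ satisfy

$$\mathbb E y_i^2=\sigma^2\lambda_i+\eta^2 .$$

Learning the variances thus amounts to fitting a line to points with abscissas $\lambda_i$. We measure how tightly these can cluster by

$$q_\varepsilon(u)=\min_{\gamma>0}\ \#\big\{i:\ \gamma_i\notin[(1-\varepsilon)\gamma,(1+\varepsilon)\gamma]\big\}.$$

**Theorem 1.** *Let $T\ge n$, and let $\varepsilon\in(0,1)$ be bounded away from $1$, with $\log(1/\varepsilon)=o(\log n)$. Suppose that $\varepsilon\to0$ or $T/n\to\infty$. Then*

$$\min_u\frac{q_\varepsilon(u)}{T}=\Big(1-\frac nT+o(1)\Big)\frac{\log(1/\varepsilon)}{\log n}.$$

*This holds both for the minimum over all designs and for the minimum over unit designs.*

We next turn to the gap. Let $R$ be the pseudo-inverse of $A$, and let $R'$ be its truncation to the $p$ largest singular values. Define

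$$G_p(u)=\frac{\|R'\|_{HS}^2/p}{\|R\|_{HS}^2/T}-1 .$$

The STVE estimate of $\sigma^2$ is

$$\Big(1+\frac1{G_p}\Big)\frac{|RY|^2}{T}-\frac1{G_p}\frac{|R'Y|^2}{p}. \tag{4}$$

Both error bounds in Corollary 2 of Kozdoba et al. (2022), which requires $p\ge T/4$, are proportional to $1+1/G_p$.

**Theorem 2.** *(a) Fix $\alpha\in(0,1)$, and let $T\ge n$ and $p=\lceil\alpha T\rceil$. Then, over all designs and also over unit designs,*

$$\inf_uG_p(u)=\Big(1-\frac nT+o(1)\Big)\frac{\log\log n}{\log n}.$$

*(b) For all $n\ge1$, $T\ge2n$ and $1\le p\le T/2$, every design satisfies $G_p(u)\ge c\,\ell_n$.*

Part (b) replaces (3) by a bound that does not involve the data. For $T\ge 2n$ and $T/4\le p\le T/2$, the factor $1+1/G_p$ in the STVE guarantees is therefore at most $c/\ell_n$. Part (a) shows that no dimension-free bound exists, even after normalizing the observation vectors.

Some loss is unavoidable for every method. Suppose that the noises are Gaussian, and define $a,b\in\mathbb R^T$ by

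$$a_i=\frac{\sigma^2\lambda_i}{\sigma^2\lambda_i+\eta^2},\qquad b_i=1-a_i. \tag{5}$$

The Fisher information matrix of $(\log\sigma^2,\log\eta^2)$ is half the Gram matrix of $a$ and $b$. Let $\theta$ be the angle between these vectors. Then the Cramér–Rao bound for either variance is $1/\sin^2\theta$ times larger than it would be if the other variance were known. The matching estimator is as follows.

> **Algorithm 1** (Rao's estimator at $\sigma=\eta=1$).
> 1. Compute $\lambda_i$ and $y_i$, and set $a_i=\lambda_i/(1+\lambda_i)$ and $b_i=1-a_i$.
> 2. Set $\beta=\langle a,b\rangle/|b|^2$ and $\Delta=|a-\beta b|^2$.
> 3. Return $\displaystyle\widehat{\sigma^2}=\frac1\Delta\sum_i(a_i-\beta b_i)\frac{y_i^2}{1+\lambda_i}$.

**Theorem 3.** *In (a) and (b), let the noises be Gaussian, and let $n/T\le\alpha$ for a fixed $\alpha<1$.*

*(a) The worst-case inflation of the Cramér–Rao bound is*

$$\sup_{u}\ \sup_{\sigma,\eta>0}\ \frac1{\sin^2\theta}=(2+o(1))\,\frac{T}{T-n}\cdot\frac{\log n}{\log\log n}.$$

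*(b) With the infimum taken over all estimators,*

$$\sup_{u:\,|u_{min}|\ge1}\ \inf_{\widehat{\sigma^2}}\ \sup_{0<\sigma,\eta\le1}\mathbb E\big(\widehat{\sigma^2}-\sigma^2\big)^2=\frac{4+o(1)}{T-n}\cdot\frac{\log n}{\log\log n}.$$

*Algorithm 1 achieves this risk. In both (a) and (b), unit designs achieve the stated value.*

*(c) Let $n\ge1$, $T\ge2n$ and $|u_{min}|\ge1$, and let the noise coordinates be $\kappa$ sub-Gaussian. For $0<\delta<1$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$|\widehat{\sigma^2}-\sigma^2|\le \frac{c\,\kappa^2\log(2/\delta)}{\sqrt{T\ell_n}}.$$

The dependence on $n$ in (b) is caused entirely by not knowing $\eta$. Indeed, $\lambda_i\ge1/4$ in that setting, so for known $\eta$ the estimator $T^{-1}\sum_i(y_i^2-\eta^2)/\lambda_i$ has risk at most $50/T$.

The theorems also separate the two estimators. In (4), $T-p$ of the terms $y_i^2/\lambda_i$ have coefficient $(1+1/G_p)/T$. For Gaussian noises these terms are independent, so STVE has variance at least $2\sigma^4(T-p)/(TG_p)^2$. By Theorem 2(a), its worst-case risk for a fixed ratio $p/T$ is at least of order $1/(T\ell_n^2)$, while the optimal order is $1/(T\ell_n)$.

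## 5 Properties of $O_uS$

All our lower bounds on the spread of the spectrum follow from one finite sample inequality.

**Theorem 4.** *Let $T\ge n$, $\gamma>0$, $0<\varepsilon<1$ and $M\ge2$. For any design, let $q$ be the number of singular values of $O_uS$ outside $[(1-\varepsilon)\gamma,(1+\varepsilon)\gamma]$, and let $m\le q$ be the number that exceed $M\gamma$. Then*

$$(T-n-2q)\log\frac1\varepsilon\ \le\ m\log n+2q\log M+2m\log\frac{4eT}{m}+\frac{3n}2\log\frac{eT}n, \tag{6}$$

*where the third term is zero if $m=0$.*

In our asymptotic applications the last three terms are of lower order. Thus each singular value in the window, beyond the first $n$, costs $\log(1/\varepsilon)$, and each large singular value pays for at most $\log n$ of this cost. The next result shows that this exchange rate is attained.

**Proposition 5.** *Let $T\ge n$, and let $\varepsilon\in(0,1)$ be bounded away from $1$, with $\nu:=\log(1/\varepsilon)/\log n\to0$. There are a unit design and a level $\gamma=n^{o(1)}$, with $\gamma\to\infty$, such that at most $(T-n+o(T))\nu$ singular values lie outside $[(1-\varepsilon)\gamma,(1+\varepsilon)\gamma]$, and*

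$$\sum_{i:\ \gamma_i<(1-\varepsilon)\gamma}(\gamma/\gamma_i)^4=o(T\nu). \tag{7}$$

In the construction, a coordinate of $X_t$ is observed at intervals that shrink geometrically by the factor $\varepsilon^2$, and then grow again. Consecutive observations see increments on very different time scales, so their weighted differences are nearly uncorrelated. Each cycle creates one outlier. With $n$ coordinates to interleave, the intervals can range over a factor of almost $n$, so a cycle contains about $\log n/\log(1/\varepsilon)$ observations.

Finally, the inequality is not special to random walks.

**Theorem 6.** *Replace the state equation by $X_1=h_1$, $X_t=F_tX_{t-1}+h_t$, where the $F_t$ are known and invertible, with $\|F_t\|_{op}\le1$. Put*

$$\mathcal D=\sum_{t=2}^T\log\frac1{|\det F_t|}.$$

*Then (6) holds for the resulting system operator, with $\mathcal D$ added to the right-hand side. If $\mathcal D=o(T\log\log n)$, the lower bound in Theorem 2(a) and the upper bounds in Theorem 3(a),(b) remain valid.*

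The coefficient of $\mathcal D$ cannot be reduced. For $n=1$, $u_t=1$ and $F_t=\varepsilon$, the inverse of the system operator is within $\varepsilon$ of the identity. Hence $q=0$ for $\gamma=1/(1-\varepsilon^2)$, and the left-hand side of (6) equals $\mathcal D$.

## 6 Conclusion and Future Work

We determined how flat the spectrum of a dynamic regression can be, and derived from this the worst-case thresholding gap and the worst-case cost of an unknown second variance. The bounds in Theorems 2(b), 3(c) and 4 hold in every dimension. The sharp constants are asymptotic, and our error terms decay slowly, so it would be useful to identify the flattest designs for small $n$. The sharp form of Theorem 1 for windows of width $n^{-\Omega(1)}$ also remains open.

# Supplementary Material

## A Outline

Section B proves two lemmas on $O_uS$, and Section C derives Theorem 4 from them. Section D constructs the flat designs. Theorems 1 and 2 are proved in Section E, Theorem 3 in Section F, and Theorem 6 in Section G.

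## B Bounds on $O_uS$

In this section the vectors $u_t$ are allowed to vanish, and $\gamma_1,\dots,\gamma_T$ include any zero singular values.

**Lemma 7.** *For $T\ge n$ and $\zeta\in\mathbb C\setminus\mathbb R$,*

$$|\det(\zeta-K)|\ \ge\ |\zeta|^{T-n}\,|\mathrm{Im}\,\zeta|^n\sqrt{n!/T^n}.$$

*Proof.* Choose an orthonormal basis $f_1,\dots,f_n$ of $\mathbb R^n$ with $f_j\perp u_1,\dots,u_{j-1}$. This can be done in the order $f_n,\dots,f_1$, since each choice is subject to $n-1$ linear constraints. Define $E,Z:\mathbb R^n\to(\mathbb R^n)^T$ by

$$Ef_j=\frac1j\,(\underbrace{f_j,\dots,f_j}_{j\text{ times}},0,\dots,0),\qquad Zx=(x,\dots,x).$$

Then $Z^*E=I_n$, $|Ef_j|=j^{-1/2}$ and $\det Z^*Z=T^n$. Since $\langle u_t,f_j\rangle=0$ for $t<j$, we have $(AEx)_t=\langle u_t,x\rangle$. We also have $(AZx)_t=t\langle u_t,x\rangle$.

The $(s,t)$ entry of $AEZ^*A^*$ is therefore $t\langle u_s,u_t\rangle$, which agrees with $K_{st}$ for $t\le s$. Thus $K-AEZ^*A^*$ is strictly triangular, and

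$$\zeta^T=\det(\zeta-K+AEZ^*A^*)=\det(\zeta-K)\,\det\big(I_n+Z^*A^*(\zeta-K)^{-1}AE\big).$$

Using $I_n=Z^*E$ and $I+A^*(\zeta-AA^*)^{-1}A=\zeta(\zeta-A^*A)^{-1}$, we obtain

$$\zeta^{T-n}=\det(\zeta-K)\,\det\big(Z^*(\zeta-A^*A)^{-1}E\big).$$

Write $Z$ as an isometry times $(Z^*Z)^{1/2}$. The resolvent has norm at most $1/|\mathrm{Im}\,\zeta|$. By Hadamard's inequality, the last determinant has modulus at most

$$\sqrt{\det Z^*Z}\ \prod_{j\le n}\frac{|Ef_j|}{|\mathrm{Im}\,\zeta|}=\frac{\sqrt{T^n/n!}}{|\mathrm{Im}\,\zeta|^n}.\qquad\blacksquare$$

**Lemma 8.** *Let $\rho>0$.*

*(i) If $|u_t|\le\rho$ for all $t$, then $\lambda_i\le4\rho^2nT^2/i^2$ for all $i\le T$.*

*(ii) We have $\#\{t:|u_t|>2\rho\}\le\#\{i:\gamma_i>\rho\}$, and $\gamma_T\ge|u_{min}|/2$.*

The last inequality also appears in Kozdoba et al. (2022, Lemma 4).

*Proof.* (i) Let $k=\lceil2nT/i\rceil$ and $t'=k\lfloor t/k\rfloor$. Define $A_1$ by dropping the terms $h_s$ with $s>t'$ from $(Ah)_t$. Then $A_1h$ depends only on the states $X_k,X_{2k},\dots$, so $\operatorname{rank}A_1\le nT/k\le i/2$. By the Eckart–Young theorem,

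$$\frac i2\,\lambda_i\le\|A-A_1\|_{HS}^2\le\sum_t(t-t')|u_t|^2\le\rho^2T(k-1)\le\frac{2\rho^2nT^2}i .$$

(ii) Since $\|S^{-1}\|_{op}\le2$, every $y\in\mathbb R^T$ satisfies

$$|A^*y|^2\ge\tfrac14|O_u^*y|^2=\tfrac14\sum_t|u_t|^2y_t^2.$$

Both claims follow from the min-max principle. ∎

## C Proof of Theorem 4

By scaling the design, we may assume that $\gamma=1$. Put $\mathcal I=[(1-\varepsilon)^2,(1+\varepsilon)^2]$.

*Removing long vectors.* Replace by zero every $u_t$ with $|u_t|>2M$. By Lemma 8(ii), there are at most $m$ such vectors. Let $\lambda_1'\ge\dots\ge\lambda_T'$ be the eigenvalues of the new matrix $K$. They are the eigenvalues of a principal submatrix of the old one, together with zeros.

By interlacing, $\lambda_i'\le\lambda_i$, and at least $T-q-m\ge T-2q$ of the $\lambda_i'$ lie in $\mathcal I$. At most $q$ of them lie above $\mathcal I$. For $i>m$ we have $\lambda_i'\le M^2$, and for $i\le m$ Lemma 8(i) gives $\lambda_i'\le16M^2nT^2/i^2$. Since $m!\ge(m/e)^m$,

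$$\sum_{\lambda_i'>(1+\varepsilon)^2}\log\lambda_i'\ \le\ 2q\log M+m\log n+2m\log\frac{4eT}m. \tag{8}$$

*Averaging over an ellipse around $\mathcal I$.* Let

$$\zeta(\xi)=(1+\varepsilon\xi)(1+\varepsilon/\xi),\qquad \tau=n/T,$$

and let $\mathrm{Av}$ denote the average over $\xi=e^{\tau+\mathrm i\phi}$, $\phi\in[0,2\pi]$. For $\lambda\ge0$, choose a solution $\xi_\lambda$ of $\zeta(\xi_\lambda)=\lambda$ with $|\xi_\lambda|\ge1$, and set $V(\lambda)=\log(\varepsilon|\xi_\lambda|)$. There are three cases.

- If $\lambda\in\mathcal I$, then $|\xi_\lambda|=1$, so $V(\lambda)=\log\varepsilon$.
- If $\lambda$ is below $\mathcal I$, then $\xi_\lambda\in[-1/\varepsilon,-1]$, so $V(\lambda)\le V(0)=0$.
- If $\lambda$ is above $\mathcal I$, then $\xi_\lambda>1$ and $\varepsilon\xi_\lambda\le\lambda$, so $V(\lambda)\le\log\lambda$.

We have $\zeta(\xi)-\lambda=\varepsilon\xi^{-1}(\xi-\xi_\lambda)(\xi-1/\xi_\lambda)$. Jensen's formula therefore gives

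$$\mathrm{Av}\log|\zeta-\lambda|=\log\varepsilon+\max(\tau,\log|\xi_\lambda|)\in[V(\lambda),V(\lambda)+\tau].$$

In particular, $\mathrm{Av}\log|\zeta|\ge0$. Moreover, $\mathrm{Im}\,\zeta=2\varepsilon\sinh\tau\sin\phi$ and $\mathrm{Av}\log|2\sin\phi|=0$, so $\mathrm{Av}\log|\mathrm{Im}\,\zeta|\ge\log(\varepsilon\tau)$.

Apply Lemma 7 to the modified vectors, take logarithms, and average. With $n!\ge(n/e)^n$, this gives

$$T\tau+\sum_iV(\lambda_i')\ \ge\ n\log(\varepsilon\tau)-\frac n2\log\frac{eT}n .$$

Substituting $\tau=n/T$, we get

$$\sum_iV(\lambda_i')\ge n\log\varepsilon-\frac{3n}2\log\frac{eT}n.$$

By the three cases above, the same sum is at most $(T-2q)\log\varepsilon$ plus the right-hand side of (8). This is (6). ∎

## D Proof of Proposition 5

We first construct a design with unequal norms.

**Lemma 9.** *Let $0<\varepsilon<1$, and let $k,L$ be positive integers. There is an integer $d\le2\varepsilon^{-2k}(L+4k^2)$ with the following property. For all $T\ge n>d$ there is a design $v$ in $\mathbb R^{n-1}$, with $|v_t|^2\le1/L$, whose matrix $K_v$ has*

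- *at most $2d$ eigenvalues below $(1+\varepsilon)^{-2}$, and*
- *at most $(T-n)/(2k)+4d$ eigenvalues above $(1-\varepsilon)^{-2}$.*

*Proof.* *The schedule.* We choose positive integers $g_0,\dots,g_k$, all congruent to $1$ modulo $2k$. Write $\tilde g_j=g_j$ for $0<j<k$, and $\tilde g_j=g_j/2$ for $j=0,k$. Take each $g_j$ in turn as small as possible subject to

$$\tilde g_0\ge L,\qquad\tilde g_{j+1}\ge\varepsilon^{-2}\tilde g_j .$$

Each rounding adds at most $2k$, so $L\le g_j\le2\varepsilon^{-2k}(L+4k^2)$. Extend $g_j$ and $\tilde g_j$ to even, $2k$-periodic sequences on $\mathbb Z$.

Define times $t_j$, $j\in\mathbb Z$, by $t_0=0$ and $t_j-t_{j-1}=g_j$. Then $t_j\equiv j\pmod{2k}$ and $t_{j+2k}=t_j+2kd$, where the integer $d$ is the average of $g_j$ over a period. Thus $d\ge L$, and $d$ satisfies the stated upper bound. The sets

$$\mathcal T_i=\{t_j+2ki:\ j\in\mathbb Z\},\qquad i=1,\dots,d,$$

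partition $\mathbb Z$, because $\mathcal T_i$ meets the residue class of $j$ modulo $2k$ in exactly $t_j+2k(i+d\mathbb Z)$.

*The design.* Put $T'=T-n+d+1$ and $w_j=\min(\tilde g_j,\tilde g_{j+1})^{-1/2}$. Define

$$v_t=w_je_i\ \ \text{ if }t=t_j+2ki\le T',\qquad v_t=t^{-1/2}e_{d+t-T'}\ \ \text{ if }T'<t\le T.$$

Since $T'>d\ge L$, all $|v_t|^2\le1/L$. By (2), $K_v$ is block diagonal, with one block for each coordinate. The times $t>T'$ give $1\times1$ blocks equal to $1$.

*One block.* Fix $i\le d$. Let $J=\{j_0,\dots,j_1\}$ be the set of $j$ with $1\le t_j+2ki\le T'$, which we may assume is non-empty. The corresponding block $K^{(i)}$ is the covariance of a Brownian motion sampled at these times and multiplied by the weights $w_j$. By independence of the increments,

$$\langle (K^{(i)})^{-1}y,y\rangle=\frac{(y_{j_0}/w_{j_0})^2}{t_{j_0}+2ki}+\sum_{j=j_0+1}^{j_1}\frac{(y_j/w_j-y_{j-1}/w_{j-1})^2}{g_j}.$$

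Restrict to the subspace $y_{j_0}=y_{j_1}=0$, and extend $y$ by zero to $\mathbb Z$. The form then equals $|Dy|^2$, where

$$(Dy)_j=\frac{y_j/w_j-y_{j-1}/w_{j-1}}{\sqrt{g_j}},\qquad j\in\mathbb Z .$$

Column $j$ of $D$ has two entries, in rows $j$ and $j+1$. Write $D=P+W$, where $P$ receives the entry in the row with the smaller value of $\tilde g$, and $W$ receives the other. The rows are of three kinds.

- If $j\not\equiv0\pmod k$, row $j$ has one entry $\pm1$ in $P$, and one entry of modulus at most $\varepsilon$ in $W$.
- If $j\equiv k\pmod{2k}$, both entries are in $W$, and each has modulus at most $\varepsilon/\sqrt2$.
- If $j\equiv0\pmod{2k}$, both entries are in $P$, and $(Py)_j=(y_j-y_{j-1})/\sqrt2$.

Each column of $P$ and of $W$ has a single entry. Hence

$$|Wy|\le\varepsilon|y|,\qquad|Py|^2=|y|^2-\frac12\sum_{j\equiv0\ (2k)}(y_j+y_{j-1})^2 .$$

It follows that $|Dy|\le(1+\varepsilon)|y|$ on our subspace, which has codimension at most $2$. Imposing also $y_j+y_{j-1}=0$ for $j\equiv0\pmod{2k}$ adds at most $|J|/(2k)+1$ constraints, and gives $|Dy|\ge(1-\varepsilon)|y|$.

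By the min-max principle, $K^{(i)}$ has at most $2$ eigenvalues below $(1+\varepsilon)^{-2}$, and at most $|J|/(2k)+3$ above $(1-\varepsilon)^{-2}$. It remains to sum over $i$, and to note that $T'/(2k)+3d\le(T-n)/(2k)+4d$. ∎

We now use the remaining coordinate to equalize the norms.

*Proof of Proposition 5.* Set

$$L=\big\lceil(\varepsilon^{-1}\log n)^8\big\rceil,\qquad\varepsilon'=\varepsilon\Big(1-\frac1{\log n}\Big),\qquad k=\Big\lfloor\frac{\log(n/L^5)}{2\log(1/\varepsilon')}\Big\rfloor .$$

Then $L=n^{o(1)}$ and $2k=(1+o(1))/\nu=O(\log n)$. Apply Lemma 9 with $\varepsilon',k,L$. For large $n$ we have $4k^2\le L$, and so $d\le4n/L^4<n$. Define the unit design

$$u_t=\sqrt L\,v_t+\sqrt{1-L|v_t|^2}\;e_n .$$

Its matrix is $K=LK_v+K_0$, where $K_0\succeq0$ is the matrix (2) of a scalar sequence bounded by $1$. By Lemma 8(i) in dimension one, at most $TL^{-1/4}$ eigenvalues of $K_0$ exceed $4\sqrt L$. Also, for large $n$,

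$$(1-\varepsilon)^{-2}-(1-\varepsilon')^{-2}\ge\frac{2\varepsilon}{\log n}\ge\frac4{\sqrt L}.$$

By Weyl's inequalities, $K$ has at most $2d$ eigenvalues below $L(1+\varepsilon)^{-2}$, and at most

$$\frac{T-n}{2k}+4d+TL^{-1/4}=(T-n+o(T))\,\nu$$

eigenvalues above $L(1-\varepsilon)^{-2}$. For $\gamma=\sqrt L/(1-\varepsilon^2)$, these two thresholds are $(1-\varepsilon)^2\gamma^2$ and $(1+\varepsilon)^2\gamma^2$. Since $d=o(T\nu)$, the first claim follows.

Finally, $\gamma_i\ge1/2$ by Lemma 8(ii). The sum in (7) is therefore $O(dL^2)=O(n/L^2)=o(T\nu)$. ∎

We record a consequence. Let $r\in\{1,2\}$, take $\varepsilon=(\log n)^{-1/r}$, and write $x_i=\gamma^2/\lambda_i$. Inside the window, $|x_i-1|^r=O(1/\log n)$. For singular values above the window $|x_i-1|^r\le1$, and for those below it $|x_i-1|^r\le x_i^2$. Since $\nu=\ell_n/r$, the design of Proposition 5 satisfies

$$\sum_i|x_i-1|^r\le(T-n+o(T))\,\frac{\ell_n}r. \tag{9}$$

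## E Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The upper bound is Proposition 5. For the lower bound, let $\nu=\log(1/\varepsilon)/\log n$. We may assume that $q=q_\varepsilon(u)\le T\nu=o(T)$.

Apply (6) with $M=2$. Since $m\le q=o(T)$, the second and third terms on the right are $o(T)$. The last term is at most $3T/2$, and it is $o(T)$ if $T/n\to\infty$. Under either hypothesis, all three terms are $o(T\log(1/\varepsilon))$. Thus

$$q\log n\ge m\log n\ge(T-n-o(T))\log(1/\varepsilon).\qquad\blacksquare$$

The remaining proofs use Theorem 4 through the following lemma. Write $\omega=\log\log n$.

**Lemma 10.** *(i) Let $T\ge n$ and $r\in\{1,2\}$. Suppose that all but $o(T)$ indices satisfy $|\gamma_i/\gamma-1|=O(\omega^2(\log n)^{-1/r})$. Then at least $(T-n-o(T))\ell_n/r$ singular values exceed $\omega\gamma$.*

*(ii) For every $n_0$ there is $\varepsilon_1>0$ such that the following holds. If $n\le n_0$, $T\ge2n$ and $\gamma>0$, then more than $T/8$ indices satisfy $|\gamma^2/\lambda_i-1|\ge\varepsilon_1$.*

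*Proof.* (i) Apply (6) with $M=\omega$, and with $\varepsilon$ a sufficiently large constant times $\omega^2(\log n)^{-1/r}$. Then $q=o(T)$ and $\log(1/\varepsilon)=(1+o(1))\omega/r$. The last three terms of (6) are $O(T\log\omega)=o(T\omega)$. Divide by $\log n$.

(ii) For $M=2$, the right-hand side of (6) is at most $CT$, where $C>0$ depends only on $n_0$. If $q\le T/8$, the left-hand side is at least $\frac T4\log(1/\varepsilon)$. Hence $q>T/8$ for $\varepsilon=e^{-5C}$, and we may take $\varepsilon_1=\varepsilon/2$. ∎

*Proof of Theorem 2.* Choose $\gamma$ so that the numbers $x_i=\gamma^2/\lambda_i$ have mean $1$. Let $f(j)$ be the sum of the $j$ largest values of $x_i-1$. Then $f$ is concave, $f(0)=f(T)=0$, and $f(p)=pG_p$.

By concavity, $f(j)\le jG_p$ for $j\ge p$, and $f(j)\le f(p)(T-j)/(T-p)$ for $j\le p$. Therefore

$$\frac1T\sum_i|x_i-1|=\frac2T\max_jf(j)\le\frac{2T}{T-p}\,G_p. \tag{10}$$

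*Lower bound in (a).* We use only that $p/T$ is bounded away from $1$. We may assume that $G_p\le\ell_n$. By (10) and Markov's inequality, all but $O(T/\omega)$ indices satisfy $|x_i-1|\le\omega^2/\log n$.

Let $m$ be the number of indices with $x_i<\omega^{-2}$. Then $m=o(T)$, and Lemma 10(i) with $r=1$ gives $m\ge(T-n-o(T))\ell_n$. For large $n$ we have $p\le T-m$, so

$$G_p\ge\frac{f(T-m)}{T-m}\ge\frac{m(1-\omega^{-2})}T\ge\Big(1-\frac nT-o(1)\Big)\ell_n .$$

*Part (b).* The preceding argument gives an absolute $n_0$ such that $G_p\ge\ell_n/4$ whenever $n>n_0$, $T\ge2n$ and $p\le T/2$. For $n\le n_0$, Lemma 10(ii) and (10) give $G_p\ge\varepsilon_1/32$.

*Upper bound in (a).* Take the design and the numbers $x_i$ of (9), with $r=1$. The mean of all the $x_i$ is at least $1-(1-n/T+o(1))\ell_n$. By (7), the mean of the $p$ largest is at most

$$(1-\varepsilon)^{-2}+o(T\ell_n)/p=1+o(\ell_n).$$

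The ratio of the second mean to the first is $1+G_p$. ∎

## F Proof of Theorem 3

For $a,b$ as in (5), let $\bar a,\bar b$ be the means of their coordinates, and put

$$\beta=\frac{\langle a,b\rangle}{|b|^2},\qquad\Delta=|a-\beta b|^2=\min_{s\in\mathbb R}|a-sb|^2=|a|^2\sin^2\theta .$$

*Upper bound in (a).* We may assume that $\sin^2\theta\le25\ell_n$. The vector $\mathbf 1=a+b$ makes an angle of at most $\theta<\pi/2$ with each of $a$ and $b$. Hence

$$\frac1T\sum_i\Big(\frac{a_i}{\bar a}-1\Big)^2\le\tan^2\theta=O(\ell_n),$$

and the same holds for $b$. In particular,

$$|a|^2=(1+o(1))T\bar a^2,\qquad 0<\beta\le|a|/|b|=(1+o(1))\,\bar a/\bar b.$$

By Chebyshev's inequality, for all but $o(T)$ indices both $a_i/\bar a$ and $b_i/\bar b$ are within $\omega^2(\log n)^{-1/2}$ of $1$. Define $\gamma$ by $\sigma^2\gamma^2/\eta^2=\bar a/\bar b$, so that $\lambda_i/\gamma^2=(a_i/\bar a)/(b_i/\bar b)$. Lemma 10(i) with $r=2$ gives a set $\mathcal O$ of at least $(T-n-o(T))\ell_n/2$ indices on which

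$$a_i/b_i>\omega^2\,\bar a/\bar b. \tag{11}$$

Uniformly on $\mathcal O$ we have $\beta b_i=o(a_i)$, and therefore

$$\Delta\ge(1-o(1))\sum_{i\in\mathcal O}a_i^2. \tag{12}$$

Since $a_i+b_i=\bar a+\bar b=1$, (11) also implies $a_i\ge\bar a$ on $\mathcal O$. Dividing (12) by $|a|^2$ gives $\sin^2\theta\ge(1-n/T-o(1))\ell_n/2$.

*Upper bound in (b).* Let $a,b$ be as in Algorithm 1. Since $\lambda_i\ge1/4$, all $a_i\ge1/5$. If $\sin^2\theta>25\ell_n$, then $\Delta>T\ell_n$. Otherwise (11) and (12) apply, and (11) gives $a_i=1-o(1)$ on $\mathcal O$. In both cases,

$$\Delta\ge(T-n-o(T))\,\ell_n/2. \tag{13}$$

At the true parameters, $y_i^2/(1+\lambda_i)$ has mean $\sigma^2a_i+\eta^2b_i$. Since $\langle a-\beta b,a\rangle=\Delta$ and $\langle a-\beta b,b\rangle=0$, the estimator is unbiased. For Gaussian noises and $\sigma,\eta\le1$, the variables $y_i^2/(1+\lambda_i)$ are independent, with variance at most $2$. The risk is thus at most $2/\Delta$, and (13) gives the claim.

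*Lower bound in (a).* Take the unit design of (9) with $r=2$, and $\sigma=\eta=1$. Then $\gamma^2b_i=a_ix_i$, so

$$\Delta\le\sum_ia_i^2(1-x_i)^2\le(T-n+o(T))\,\ell_n/2 .$$

All but $o(T)$ of the $\gamma_i$ lie in the window, and $\gamma\to\infty$. Hence $|a|^2=(1-o(1))T$, and $\sin^2\theta\le(1-n/T+o(1))\ell_n/2$.

*Lower bound in (b).* For the same design, consider the parameters

$$\sigma^2=1-s,\qquad\eta^2=\gamma^2s,\qquad0<s<\gamma^{-2}.$$

The $y_i$ are independent centered Gaussians with variances $\lambda_i(1-s+sx_i)$. By (9), the Fisher information for $s$ satisfies, uniformly in $s$,

$$I(s)=\frac12\sum_i\frac{(x_i-1)^2}{(1-s+sx_i)^2}\le(1+o(1))\frac{(T-n)\ell_n}4 .$$

We use the van Trees inequality (Gill and Levit, 1995). It states that, for a smooth prior density that vanishes at the endpoints and has Fisher information $I_0$, every estimator of $s$ has Bayes risk at least $1/(I_0+\sup_sI(s))$.

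The prior with density proportional to $\sin^2(\pi\gamma^2s)$ has $I_0=4\pi^2\gamma^4=n^{o(1)}$, which is $o((T-n)\ell_n)$. Since estimating $\sigma^2$ is equivalent to estimating $s$, the claim follows.

*Part (c).* By (13), there is an absolute $n_0$ such that $\Delta\ge T\ell_n/5$ for $n>n_0$ and $T\ge 2n$. For $n\le n_0$, apply Lemma 10(ii) with $\gamma^2=\beta$ to obtain

$$\Delta=\sum_ia_i^2(1-\beta/\lambda_i)^2\ge T\varepsilon_1^2/200 .$$

Thus $\Delta\ge cT\ell_n$ in all dimensions.

The linear map $(h,z)\mapsto(y_i/\sqrt{1+\lambda_i})_{i\le T}$ has orthonormal rows. The estimator is therefore a quadratic form in $(h,z)$ whose matrix has Hilbert–Schmidt norm $\Delta^{-1/2}$. Its mean is $\sigma^2$, as computed above.

By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a quadratic form with matrix $H$ in independent centered $\kappa$ sub-Gaussian variables is within $c\kappa^2\|H\|_{HS}\log(2/\delta)$ of its mean with probability at least $1-\delta$. This proves (c). ∎

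## G Proof of Theorem 6

Let $\Phi_1=I$, $\Phi_t=F_t\cdots F_2$ and $\tilde u_t=\Phi_t^*u_t$. The system operator is now

$$(Ah)_t=\Big\langle u_t,\sum_{s\le t}\Phi_t\Phi_s^{-1}h_s\Big\rangle,$$

and

$$K_{st}=\langle\tilde u_s,\Gamma_{\min(s,t)}\tilde u_t\rangle,\qquad\Gamma_t=\sum_{s\le t}\Phi_s^{-1}(\Phi_s^{-1})^* .$$

For $s\le t$, the matrix $\Phi_t\Phi_s^{-1}$ is a contraction. The map $(X_t)\mapsto(X_t-F_tX_{t-1})$ has norm at most $2$. The proof of Lemma 8 therefore applies as written.

In the proof of Lemma 7, choose $f_j\perp\tilde u_1,\dots,\tilde u_{j-1}$, and set

$$Ef_j=\frac1j(\Phi_1f_j,\dots,\Phi_jf_j,0,\dots,0),\qquad Zx=\big((\Phi_s^{-1})^*x\big)_{s\le T}.$$

Again $Z^*E=I_n$ and $|Ef_j|\le j^{-1/2}$. Moreover, $(AEx)_t=\langle\tilde u_t,x\rangle$ and $(AZx)_t=\langle\tilde u_t,\Gamma_tx\rangle$, so $K-AEZ^*A^*$ is again strictly triangular. The only change is that

$$\det Z^*Z=\det\Gamma_T=\frac{\det(\Phi_T\Gamma_T\Phi_T^*)}{(\det\Phi_T)^2}\le T^ne^{2\mathcal D},$$

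where we used $\Phi_T\Gamma_T\Phi_T^*\preceq TI$. Hence Lemma 7 holds with an extra factor $e^{-\mathcal D}$ on the right, and the argument of Section C gives (6) with $\mathcal D$ added.

If $\mathcal D=o(T\log\log n)$, this term is absorbed in the proof of Lemma 10(i). The lower bound in Theorem 2(a) and the upper bounds in Theorem 3(a),(b) use only that lemma and the bound $\gamma_T\ge|u_{min}|/2$, so they remain valid. ∎
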